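\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9in},centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\lock}{\texttt{lock()}}
\newcommand{\release}{\texttt{release()}}
\newcommand{\CAS}{\texttt{CAS}}
\newcommand{\Read}{\texttt{Read()}}
\newcommand{\Write}{\texttt{Write}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Turn}{\mathsf{Turn}}
\newcommand{\Bx}{\mathsf{Box}}
\newcommand{\open}{\mathrm{open}}
\newcommand{\child}{\mathrm{child}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\sig}{\mathit{abort}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Simple Randomized Abortable Lock\\ with Sub-Logarithmic Expected RMR Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ asynchronous processes in the cache-coherent model with atomic registers and compare-and-swap (CAS) objects, which may hold unbounded integers. Pareek and Woelfel showed that this model admits a starvation-free abortable lock that uses $O(N)$ objects and needs $O(\log N/\log\log N)$ expected remote memory references (RMRs) per passage against a weak adversary.

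We give a short, self-contained proof of their theorem. Our lock has 21 lines of code and uses no subroutine beyond reads, writes and CAS. It is an arbitration tree in which a process that still has $w$ nodes to release offers all of them to about $\Delta/w$ random children of the lowest one, where $\Delta$ is the degree of the tree. The expected cost then follows from linearity of expectation. The same proof works against the adaptive adversary, a case that Pareek and Woelfel left open.
\end{abstract}

\section{Introduction}

A \emph{lock} lets asynchronous processes take turns in using a shared resource~\cite{Dij}. It is \emph{abortable} if a process that is waiting for its turn can withdraw without waiting for anybody else. Since waiting may take arbitrarily many steps, the cost of a lock is measured in \emph{remote memory references} (RMRs), the accesses that a process cannot serve from its cache.

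For deterministic $N$-process locks built from registers and compare-and-swap (CAS) objects, the optimal cost of a passage is $\Theta(\log N)$ RMRs \cite{YA,AHW}, and Jayanti~\cite{Jay} attained this bound with an abortable lock. Hendler and Woelfel~\cite{HW} used randomization to reach $O(\log N/\log\log N)$ expected RMRs against the adaptive adversary, without aborts. Giakkoupis and Woelfel~\cite{GW12} proved a matching lower bound for that adversary.

Pareek and Woelfel~\cite{PW} obtained the same upper bound with aborts, against the weak adversary. Each node of their arbitration tree combines a randomized counter, a promotion array implemented by a special universal construction, and a protocol with four roles. They asked for a simpler algorithm, and for one that tolerates a stronger adversary.

The later abortable locks that we know of give different guarantees. Those of Alon and Morrison~\cite{AM} and of Katzan and Morrison~\cite{KM} are deterministic and sub-logarithmic, but they need fetch-and-add and super-linear space. Constant \emph{amortized} cost was achieved by Giakkoupis and Woelfel~\cite{GW17}, in expectation against an oblivious adversary and without starvation freedom, and by Jayanti and Jayanti~\cite{JJ}, using fetch-and-store. None of these results implies the theorem of~\cite{PW}, and we know of no other proof of it.

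This paper answers both questions of Pareek and Woelfel with one algorithm, most of whose ingredients are borrowed. From~\cite{HW} we take the tree of large degree, and the practice of serving both a random child and a round-robin child when a node is released. From~\cite{PW} we take the idea of releasing nodes bottom-up and passing all remaining ones to a single waiting process. Upper-level locks are also passed to a neighbour in lock cohorting~\cite{DMS} and in hierarchical locks with timeout~\cite{CAWL}. What is new, to our knowledge, is the rule for the number of random children to try, together with its analysis. This rule makes it unnecessary to find out whether anybody is waiting at a node, which is the source of most of the difficulty in~\cite{PW}.

\paragraph{Abortable Mutual Exclusion.}
A process leaves its Remainder Section by calling \lock. During the call it may receive an \emph{abort signal}, which stays set until the process is back in its Remainder Section. The call either succeeds or returns $\bot$, and it may return $\bot$ only after a signal. After a successful call the process executes its Critical Section and then calls \release. A \emph{passage} lasts from the invocation of \lock\ until the return to the Remainder Section. Steps inside the Critical Section are not charged to the lock. We require the following properties.
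\begin{itemize}
\item \emph{Mutual exclusion:} no two processes are in the Critical Section together.
\item \emph{Bounded exit and bounded abort:} a process finishes \release, and after a signal also \lock, within a bounded number of its own steps.
\item \emph{Starvation freedom:} if every process outside its Remainder Section keeps taking steps, and every Critical Section ends, then every \lock\ call returns. This implies deadlock freedom.
\end{itemize}

\subsection{Model}

There are $N$ asynchronous processes, which do not fail. They share atomic registers, with operations \Read\ and $\Write(x)$, and atomic CAS objects, with operations \Read\ and $\CAS(x,y)$. The last operation replaces the stored value by $y$ if that value equals $x$, and reports whether it did so. As in~\cite{PW}, where they serve as sequence numbers, objects may store unbounded integers.

We count RMRs in the \emph{cache-coherent} (CC) model, with the most pessimistic convention. Every write and every CAS, even a failed one, is an RMR and invalidates all cached copies of its object. A read is an RMR unless the reader has a valid copy, and it leaves a valid copy in the reader's cache.

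Processes can draw uniform random elements of finite sets. An adversary schedules the steps, starts the passages and sends the abort signals. The \emph{adaptive} adversary knows the entire past, including every random outcome. The \emph{weak} adversary learns an outcome only after the process that drew it has performed its next shared memory operation. An upper bound against the adaptive adversary therefore also holds against the weak one.

\subsection{Results}

\begin{theorem}\label{thm:main}
In the CC model with unbounded counters, there is a randomized abortable $N$-process lock with the following properties.
\begin{enumerate}
\item[(a)] It uses $O(N)$ CAS objects and registers.
\item[(b)] For all outcomes of the random choices, it satisfies mutual exclusion and starvation freedom, and it satisfies bounded exit and bounded abort with a bound of $O(\log N/\log\log N)$ steps.
\item[(c)] Against the adaptive adversary, and hence against the weak adversary, each passage incurs $O(\log N/\log\log N)$ RMRs in expectation.
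\end{enumerate}
\end{theorem}

This contains the main theorem of~\cite{PW}. Sections~\ref{sec:blocks} and~\ref{sec:tree} describe the lock. The complete proof is in Appendix~\ref{sec:proofs} and relies on no earlier result.

\section{Building Blocks}\label{sec:blocks}

\paragraph{The Arbitration Tree.}
By adding idle processes we may assume that $N\ge4$. Let
\[
\Delta=\bigl\lceil\sqrt{\log_2N}\,\bigr\rceil\ge 2
\qquad\text{and}\qquad
h=\lceil\log_\Delta N\rceil .
\]
Then $h=\Theta(\log N/\log\log N)$ and $\Delta\log h=O(h)$. Take a complete $\Delta$-ary tree of height $h$, and assign the processes to its $N$ leftmost leaves. The path of process $p$ is $p_0,p_1,\dots,p_h$, where $p_j$ has height $j$. Thus $p_0$ is the leaf of $p$, and $p_h$ is the root. The children of a node $v$ are $\child(v,0),\dots,\child(v,\Delta-1)$. We allocate the objects below only for internal nodes $v$ that lie on the path of some process. All of them are initially $0$.

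\paragraph{A Node Lock.}
Node $v$ has a CAS object $\In[v]$ and a register $\Out[v]$, which count how often $v$ has been captured and freed. To capture $v$, a process reads $g$ from $\Out[v]$ and tries to change $\In[v]$ from $g$ to $g+1$. To free $v$, its owner increments $\Out[v]$. This is the familiar non-waiting form of the ticket lock (see~\cite{MCS} for ticket locks). A register $\Turn[v]$ holds the index of the next child in round-robin order.

\paragraph{A Box for Offers.}
For each child $u$ of $v$ there is a CAS object $\Bx[u]$. It holds either the special value $\open$ or a height, and in the latter case we call it \emph{closed}. The owner of $u$ opens the box when it starts to compete for $v$. The owner of $v$ can then execute $\Bx[u].\CAS(\open,\ell)$, an \emph{offer} of all nodes from $v$ up to height $\ell$. A process stops accepting offers by closing its box with a CAS of its own. So the race between an offer and an abort is decided by a single operation.

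\section{The Tree Based Abortable Lock}\label{sec:tree}

Figure~\ref{fig:lock} shows the algorithm. The local variable $\ell$ is the height up to which the process knows that it owns its path. The local flag $\sig$ is true if the process has received the abort signal. An \textbf{await} statement evaluates its condition repeatedly until it is true, and the range of a \textbf{for} loop is fixed when the loop is entered.

\begin{figure}[t]
\hrule
\begin{tabbing}
00\quad\=\qquad\=\qquad\=\qquad\=\kill
\textbf{Method} \lock\ of process $p$\\[2pt]
1\>$\ell\gets0$\\
2\>\textbf{while} $\ell<h$ \textbf{and not} $\sig$ \textbf{do}\\
3\>\>$u\gets p_\ell$;\quad $v\gets p_{\ell+1}$\\
4\>\>$x\gets\Bx[u].\Read$;\quad $\Bx[u].\CAS(x,\open)$\\
5\>\>\textbf{repeat}\\
6\>\>\>$g\gets\Out[v].\Read$\\
7\>\>\>\textbf{if} $\In[v].\CAS(g,g+1)$ \textbf{then} $\{\,\ell\gets\ell+1$; \textbf{go to} line 10$\,\}$\\
8\>\>\>\textbf{await} $\Out[v].\Read\ne g$ \textbf{or} $\Bx[u].\Read\ne\open$ \textbf{or} $\sig$\\
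9\>\>\textbf{until} $\Bx[u].\Read\ne\open$ \textbf{or} $\sig$\\
10\>\>$\Bx[u].\CAS(\open,\ell)$\\
11\>\>$\ell\gets\Bx[u].\Read$\\
12\>\textbf{if} $\ell=h$ \textbf{then return} true\\
13\>\release;\quad \textbf{return} $\bot$\\[8pt]
\textbf{Method} \release\ of process $p$\\[2pt]
14\>\textbf{for} $j\gets\ell$ \textbf{down to} $1$ \textbf{do}\\
15\>\>$c\gets\Turn[p_j].\Read$;\quad $\Turn[p_j].\Write((c+1)\bmod\Delta)$\\
16\>\>\textbf{if} $\Bx[\child(p_j,c)].\CAS(\open,\ell)$ \textbf{then} $\ell\gets j-1$\\
17\>\textbf{for} $j\gets1$ \textbf{to} $\ell$ \textbf{do}\\
18\>\>\textbf{for} $i\gets 1$ \textbf{to} $\lceil\Delta/(\ell-j+1)\rceil$ \textbf{do}\\
19\>\>\>draw $c$ uniformly at random from $\{0,\dots,\Delta-1\}$\\
20\>\>\>\textbf{if} $\Bx[\child(p_j,c)].\CAS(\open,\ell)$ \textbf{then return}\\
21\>\>$g\gets\Out[p_j].\Read$;\quad $\Out[p_j].\Write(g+1)$
\end{tabbing}
\hrule
\caption{The abortable lock.}\label{fig:lock}
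\end{figure}

\paragraph{Lock Capture Protocol.}
A process climbs its path until it owns the root. At each node it opens its box and tries to capture the node, and it tries again whenever the node is freed. It stops when it captures the node, receives an offer, or is signalled. In every case it makes sure that the box is closed, and then reads its new height from the box. A process that aborts below the root gives up its nodes with the ordinary release protocol.

\paragraph{Lock Release Protocol.}
The first loop runs top-down and makes one round-robin offer at each owned node. Its only purpose is starvation freedom. The second loop runs bottom-up over the nodes that remain. If $w=\ell-j+1$ nodes are left, the process offers all of them to $\lceil\Delta/w\rceil$ random children of the lowest one. It is done as soon as one offer succeeds. If none does, it frees that node and moves up.

\paragraph{Why This Is Efficient.}
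The releasing process makes $\sum_{w\le h}\lceil\Delta/w\rceil=O(h+\Delta\log h)=O(h)$ random offers at most. A waiting process pays $O(1)$ RMRs each time its node is freed. But before that happens, there are at least $\Delta/w$ offers, each of which chooses its box with probability $1/\Delta$ and would lift it by $w$ levels. So it can expect to gain one level for every $O(1)$ RMRs that it pays, and there are only $h$ levels. The adaptive adversary can spoil an offer that has chosen the right box by aborting the recipient, but that ends the recipient's passage.

\section{Conclusion}

A harmonic number of blind offers suffices to make an arbitration tree abortable at a cost of $O(\log N/\log\log N)$ expected RMRs per passage in the CC model. Against the adaptive adversary this is asymptotically optimal, by the lower bound of~\cite{GW12} for ordinary locks. Our analysis does not cover the distributed shared memory model, because several processes spin on the same register $\Out[v]$. It would be interesting to find an equally simple lock for that model.

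\appendix

\section{Analysis and Proofs of Correctness}\label{sec:proofs}

\paragraph{Notations and Definitions.}
We write $\ell_p$ for the variable $\ell$ of process $p$. Local assignments, jumps and returns that directly follow a shared memory operation are regarded as happening together with it. A random draw is a separate event.

Process $p$ \emph{visits} node $v=p_j$ from its CAS in line~4 until its read in line~11 of the same iteration. During this visit, \emph{its box} is $\Bx[p_{j-1}]$, and $p$ is \emph{waiting at $v$} while that box is open. Let $\tp(p)$ be the value in $p$'s box if $p$ is visiting a node and the box is closed, and let $\tp(p)=\ell_p$ otherwise.

Each process permanently \emph{owns} its leaf. Internal nodes initially have no owner, and ownership changes only through the following events.
\begin{itemize}
\item A \emph{capture} is a successful CAS by $p$ in line~7. It makes $p$ an owner of $v$.
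\item A \emph{hand-over} is a successful CAS by $q$ on some $\Bx[u]$ in iteration $j$ of line~16 or~20. It transfers $q_j,\dots,q_{\ell_q}$ from $q$ to the owner of $u$.
\item A \emph{free} is a write by $q$ in line~21. It ends $q$'s ownership of $q_j$.
\end{itemize}

\subsection{Safety and Progress}

\begin{claim}\label{cl:inv}
The following statements hold at all times.
\begin{enumerate}
\item[(a)] The number of owners of an internal node $v$ is $\In[v]-\Out[v]$, and it is $0$ or $1$.
\item[(b)] If $\Bx[u]$ is open, then $u$ has an owner, which is visiting the parent of $u$.
\item[(c)] Process $p$ owns no internal node in its Remainder Section. In iteration $j$ of the loop of line~17, the internal nodes it owns are $p_j,\dots,p_{\ell_p}$. At all other times they are $p_1,\dots,p_{\tp(p)}$.
\item[(d)] If $p$ is visiting $p_j$, then $\tp(p)\ge j-1$. If moreover $p$ is in lines 5--9, then $\tp(p)=j-1$ exactly when its box is open.
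\end{enumerate}
\end{claim}

\begin{proof}
We use induction on the length of the execution. The statements hold initially. Suppose that they have held so far. By (a), (c) and (d), a visitor whose box is $\Bx[u]$ is the only owner of $u$, so a box belongs to at most one visitor. Also, a process executing line~21 is the only owner of its node from the read to the write, so each write increases $\Out$ by one. We check the steps that affect the statements.

\emph{The CAS in line 4.} Process $p$ owns $u$ and is not yet visiting, so by (b) the box has been closed since $p$ read it. A closed box changes only when the owner of $u$ executes line~4. Hence the CAS succeeds. The visit begins with an open box and $\tp(p)=\ell_p=j-1$.

\emph{A capture of $v=p_j$ by $p$.} Since $\Out[v]$ never decreases, $\In[v]=g\le\Out[v]$ just before the step. By (a), $v$ has no owner. By (c) and (d), $\tp(p)=j-1$ and $p$'s box is open. After the step, $p$ is the only owner of $v$, $\In[v]-\Out[v]=1$, $\tp(p)=\ell_p=j$, and $p$ is at line~10.

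\emph{A hand-over by $q$ at $v=q_j$.} In both loops $\ell_q\ge j$, so $q$ owns $q_j,\dots,q_{\ell_q}$. By (b), the recipient $p$ is visiting $v$, and in particular $p\ne q$. As $q$ is the only owner of $v$, (c) and (d) give $\tp(p)=j-1$. The paths of $p$ and $q$ coincide from $v$ upwards. So after the step, the internal nodes owned by $p$ are $p_1,\dots,p_{\ell_q}$, and its box is closed with value $\tp(p)=\ell_q\ge j$. In line~16, $q$ keeps $q_1,\dots,q_{j-1}$ and sets $\ell_q$ to $j-1$. In line~20, $q$ keeps no internal node and returns. Every node has as many owners as before.

\emph{A free of $q_j$ by $q$.} The node loses its only owner, $\In[q_j]-\Out[q_j]$ drops to $0$, and $q$ moves to iteration $j+1$ or returns.

\emph{Lines 10 and 11.} Line~10 leaves $p$'s box closed and does not change $\tp(p)$. Line~11 copies $\tp(p)$ to $\ell_p$ and ends the visit.
\end{proof}

The proof also shows that a process gains nodes only during its visits and loses nodes only inside \release. Each visit increases $\ell$ unless it is ended by the abort signal, in which case it is the last visit of the passage. Hence a passage contains at most $h$ visits, at increasing heights.

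\begin{lemma}\label{lem:basic}
The lock uses $O(N)$ objects and satisfies mutual exclusion. A \lock\ call returns $\bot$ only after a signal. A process finishes \release, and after a signal also \lock, within $O(h)$ of its own steps.
\end{lemma}

\begin{proof}
The paths of the processes contain $\lceil N/\Delta^j\rceil$ nodes of height $j$, and so at most $N/(\Delta-1)+h$ internal nodes. Each has $\Delta+3$ objects, which makes $O(N+\Delta h)=O(N)$ in total.

A process in the Critical Section has $\ell=h$. By Claim~\ref{cl:inv}(c) it owns the root, and by Claim~\ref{cl:inv}(a) no other process does.

The number of steps in \release\ is
\[
O\Bigl(h+\sum_{w=1}^{h}\lceil\Delta/w\rceil\Bigr)=O(h+\Delta\log h)=O(h).
\]
The while-loop ends with $\ell<h$ only after a signal. After a signal, a process leaves that loop within $O(1)$ steps, and then calls \release\ at most once before \lock\ returns.
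\end{proof}

\begin{lemma}\label{lem:starve}
The lock is starvation-free for all outcomes of the random choices.
\end{lemma}

\begin{proof}
Consider an execution in which processes keep taking steps and Critical Sections end. If a \lock\ call never returns, its caller stays forever in lines 5--9 of one visit, with its box open. Call such a process \emph{stuck}. Suppose that there is one, and choose a stuck process $p$ whose node $v$ has the largest height, say $j$.

Let $q$ be any process that becomes the owner of $v$. It cannot get stuck in that passage, because by Claim~\ref{cl:inv}(c) and (d) it would be stuck above height $j$. So $q$ calls \release\ with $\ell_q\ge j$. The iterations of line~14 above height $j$ do not give $v$ away. Hence $q$ executes lines 15--16 at $v$ exactly once, while it owns $v$, and it gives up $v$ by the end of the call.

Thus the successive owners of $v$ make offers to the children of $v$ in cyclic order. Since $p$'s box stays open forever, $v$ gets a new owner only finitely often. From some point on, therefore, $v$ has no owner and $\In[v]=\Out[v]=z$ for a fixed $z$.

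Whenever $p$'s CAS in line~7 fails, we have $\In[v]\ge\Out[v]\ge g$ and $\In[v]\neq g$. As $\In[v]$ never decreases, this gives $g<z$. So $p$ cannot remain in line~8 forever. Eventually it reads $z$ in line~6 and captures $v$, a contradiction.
\end{proof}

\subsection{RMR Complexity}

Fix an adaptive adversary, a process $p$, and an integer $k$. Everything that follows refers to the $k$-th passage of $p$; if there is no such passage, all counts are zero. Let $F$ be the number of times a node is freed while $p$ is waiting at it.

\begin{claim}\label{cl:cost}
The passage incurs $O(h+F)$ RMRs.
\end{claim}

\begin{proof}
Consider a visit to $v$ in which $v$ is freed $f$ times while $p$ is waiting. Any offer to $p$'s open box closes it, so while $p$ waits, its reads of the box cost at most one RMR. Its reads of $\Out[v]$ during that time cost at most $f+1$ RMRs. It repeats lines 5--9 only if it has seen $\Out[v]$ change and has then found its box still open. So it executes line~7 at most $f+1$ times. Once the box is closed, the visit ends within $O(1)$ steps of $p$.

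The visit therefore costs $O(1+f)$ RMRs. There are at most $h$ visits, and the rest of the passage takes $O(h)$ steps by Lemma~\ref{lem:basic}.
\end{proof}

Consider a draw in line~19 by a process $q$ at node $q_j$. Its \emph{span} is the set of heights $\{j,\dots,\ell_q\}$, and its \emph{weight} is the size of the span, $\ell_q-j+1$. The draw is \emph{relevant} if $p$ is waiting at $q_j$ at that moment. A relevant draw is a \emph{hit} if it selects $p$'s box. Let $W$ be the total weight of the relevant draws.

\begin{claim}\label{cl:frees}
$F\le h+W/\Delta$.
\end{claim}

\begin{proof}
Set aside the first free counted by $F$ in each visit. There are at most $h$ of these. Any other counted free of a node $v$ is preceded by a free of $v$ during the same period of waiting, which left $v$ without an owner. Between these two consecutive frees, the process that performs the second one obtains $v$ and makes $\lceil\Delta/w\rceil$ draws at $v$, each of some weight $w$. These draws are relevant and have total weight at least $\Delta$. Different frees are charged to different draws.
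\end{proof}

\begin{claim}\label{cl:hits}
The total weight of the hits is at most $h$.
\end{claim}

\begin{proof}
Consider a hit by $q$ at $v=q_j$, with span $\{j,\dots,m\}$. Until $q$ executes its CAS in line~20, it is the only owner of $v$. During that time nobody captures $v$, and there is no other draw or offer at $v$. So $p$ can stop waiting at $v$ in only two ways.
\begin{itemize}
\item Process $p$ closes its box itself before $q$'s CAS, because of the abort signal. Then the passage contains no further visit.
\item The CAS of $q$ succeeds. Then $\tp(p)=m$, and all later visits of the passage are above height $m$.
\end{itemize}
In both cases, and also if neither ever happens, every later relevant draw takes place above height $m$. The spans of the hits are therefore disjoint subsets of $\{1,\dots,h\}$.
\end{proof}

\begin{lemma}\label{lem:rmr}
The passage incurs $O(h)$ RMRs in expectation.
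\end{lemma}

\begin{proof}
Let $w_i$ be the weight of the $i$-th relevant draw, and let $X_i$ indicate that this draw is a hit. Both are $0$ if there is no such draw. The history before a draw determines whether it is the $i$-th relevant one, what its weight is, and which box is $p$'s. Given that history, the draw is uniform over $\Delta$ children. Hence $\E[w_iX_i]=\E[w_i]/\Delta$. All terms are non-negative, so we may sum over $i$, and Claim~\ref{cl:hits} gives
\[
\frac{\E[W]}{\Delta}=\E\Bigl[\sum_{i\ge1}w_iX_i\Bigr]\le h .
\]
By Claim~\ref{cl:frees}, $\E[F]\le2h$. Claim~\ref{cl:cost} completes the proof.
\end{proof}

Since $h=O(\log N/\log\log N)$, Lemmas~\ref{lem:basic}, \ref{lem:starve} and~\ref{lem:rmr} together prove Theorem~\ref{thm:main}.

\end{document}
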